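# Noise Floors of Lipschitz-continuous Amplitude Modifiers and Their Sharp Rates for a Pulse Train in Weak Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An amplitude modifier (AM) changes the amplitude of a short-time Fourier transform (STFT) and keeps its phase. Recent work shows how to bound its Lipschitz constant $L$. We show that this bound limits denoising accuracy on the waveform, even when the AM is designed for the clean signal.

For a tight STFT with a regular window and a signal spread over the time-frequency plane, a fraction $\Omega(1/L)$ of white Gaussian noise remains at every redundancy. This requires a signal-to-noise ratio (SNR) bounded below and $L$ at most a small multiple of the squared window length.

We then determine the optimum for a pulse train and a fully redundant STFT with a matched Gaussian window, in the limit of weak noise and then long signals. As $L\to\infty$, the remaining fraction is $(1+o(1))/(3L)$. It is $\Theta(L^{-2/3})$ for AMs that never amplify a bin, such as LipsAM-SE and LipsAM-RE. Doubling the clipping level of LipsAM-SE attains the optimum, including its constant.

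## 1. Introduction

A bound on the Lipschitz constant of a neural network certifies its robustness and underlies convergence proofs for Plug-and-Play (PnP) algorithms [3]. Matsumoto, Uchida and Yatabe [1] obtained such bounds for AMs. Their architectures, LipsAM-SE and LipsAM-RE, clip the output amplitude at the input amplitude, and the networks are trained to remove weak Gaussian noise with a loss on the waveform. The sequel [2] characterizes all Lipschitz-continuous AMs (LipsAMs) and gives a convergent PnP algorithm. We ask how well any AM with a given Lipschitz constant can denoise.

Known limits do not answer this question. The ceilings for real-valued masks [4, 5] are computed bin by bin. They do not bound the waveform error, because resynthesis from a redundant STFT can turn amplitude changes into phase corrections [6]. In phase retrieval, slowly varying phases are known to be hard to see in the amplitude [7], and there are stability estimates [8, 9] and Cramér–Rao bounds [10]. Those results concern recovery from the amplitude alone, whereas an AM also uses the noisy phase.

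In this paper, we show that slow phase variations carry a fraction of order $1/L$ of the noise that an $L$-Lipschitz AM cannot cancel. To our knowledge, no such bound was known. Our contributions are as follows.

1. We prove a lower bound of order $1/L$ at finite SNR, with explicit dependence on the signal and the window, in a stated range of $L$ (Theorem 5).
2. For the pulse train in weak noise, we prove that the optimum over all LipsAMs is asymptotic to $1/(3L)$ (Theorem 7).
3. In the same setting, the optimum without amplification has order $L^{-2/3}$ (Theorem 10). No choice of network makes the architectures of [1] optimal, although changing one constant does.
4. Again in that setting, a nonexpansive AM improves the SNR by less than 7.1 dB (Proposition 9).

The idea of slowly varying phases comes from Mallat and Waldspurger [7]. We combine it with Gaussian integration by parts [11], in the spirit of the Mermin–Wagner argument [12]. The diagonalization in Section 4 uses the Zak transform [13] and parallels Eilenberger's treatment of vortex lattices [14].

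**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Inner products are linear in the first argument. On signals and spectrograms, $|\cdot|$, $\operatorname{sign}$, $\min$, $(\cdot)_+$, $\odot$ and inequalities act element-wise. For $p,q\in\mathbb R^2$, $|q|$ is the length and $[p,q]=p_1q_2-p_2q_1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Preliminary

### 2.1. Lipschitz-continuous Amplitude Modifiers

An AM is a map $\mathcal D_{\mathcal A}(z)=\mathcal A(|z|)\odot\operatorname{sign}(z)$, where $\mathcal A:\mathbb R_+^N\to\mathbb R_+^N$. We set $\mathcal A(x)_k=0$ whenever $x_k=0$, which does not change $\mathcal D_{\mathcal A}$. Then $\mathcal D_{\mathcal A}$ is $L$-Lipschitz if and only if

$$\operatorname{Lip}(\mathcal A)\le L,\qquad 0\le \mathcal A(x)\le Lx. \tag{1}$$

Sufficiency is [1, Theorem 4]. Necessity [2] follows by restricting to nonnegative inputs and by flipping the sign of one entry.

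We call an AM *attenuating* if $\mathcal A(x)\le x$. Sigmoid masks are attenuating, and so are both architectures of [1]:

$$\text{LipsAM-SE: }\ \mathcal A(x)=(\min(\mathcal S(x),x))_+,\qquad \text{LipsAM-RE: }\ \mathcal A(x)=(x-\mathcal R(x)_+)_+ .$$

Their Lipschitz constants are at most $\sqrt{\operatorname{Lip}(\mathcal S)^2+1}$ and $\operatorname{Lip}(\mathcal R)+1$, respectively [1, Theorem 5].

### 2.2. Denoising in the STFT Domain

Signals have length $T$ and are indexed modulo $T$. For $\zeta=(\tau,\xi)\in\mathbb Z^2$, define the unitary time-frequency shift

$$(W_\zeta y)_t=e^{2\pi i\xi(t-\tau/2)/T}y_{t-\tau}.$$

These shifts satisfy $W_\zeta W_\lambda=e^{i\pi[\lambda,\zeta]/T}W_{\zeta+\lambda}$ and $\overline{W_{\tau,\xi}}=W_{\tau,-\xi}$. Shifts that are distinct modulo $T$ are orthogonal in the Frobenius inner product.

Given a set of $N$ bins $\lambda\in\mathbb Z^2$, the STFT with window $h$ is $(G_hy)_\lambda=\langle y,W_\lambda h\rangle$. It obeys

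$$G_hW_\zeta=\chi_\zeta\, G_{W_{-\zeta}h},\qquad \chi_\zeta=\operatorname{diag}\big(e^{2\pi i[\lambda,\zeta]/T}\big)_\lambda. \tag{2}$$

We fix $G=G_g$ with $G^{\mathsf H}G=I$. A clean signal $s\in\mathbb R^T\setminus\{0\}$ is observed as $y=s+\sigma n$, where $n$ is standard Gaussian. The denoiser and its *residual noise ratio* are

$$\mathcal F(y)=\operatorname{Re}G^{\mathsf H}\mathcal D_{\mathcal A}(Gy),\qquad \eta=\frac{\mathbb E\|\mathcal F(y)-s\|^2}{\sigma^2T}.$$

The SNR improvement is $-10\log_{10}\eta$ dB. We allow $\mathcal A$ to depend on $s$ and $\sigma$, so our lower bounds hold for every network size and training procedure.

Define $B_y\in\mathbb R^{N\times T}$ by $B_yv=\operatorname{Re}(\overline{\operatorname{sign}(Gy)}\odot Gv)$. This is the Jacobian of $y\mapsto|Gy|$ wherever $Gy$ has no zero entry. We have $\|B_y\|\le1$ and

$$B_yy=|Gy|,\qquad B_y^\top|Gy|=y,\qquad \mathcal F(y)=B_y^\top\mathcal A(|Gy|). \tag{3}$$

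Together with (1), this gives

$$\|\mathcal A(|Gy|)\|^2\le L\langle\mathcal F(y),y\rangle. \tag{4}$$

## 3. Proposed Lower Bound

We first identify the obstruction, then prove an inequality that measures it, and finally apply the inequality to the STFT.

### 3.1. Lipschitz Continuity Alone Is Not an Obstruction

**Example 1 (Projection).** The orthogonal projection onto the line through $s$ is 1-Lipschitz and has $\eta=1/T$.

**Example 2 (Global phase).** For a complex signal $y$, the number $\langle G^{\mathsf H}\mathcal D_{\mathcal A}(Gy),y\rangle=\langle\mathcal A(|Gy|),|Gy|\rangle$ is real. Hence an AM never moves $y$ in the direction $iy$, along which the amplitude is constant to first order.

Example 2 concerns only one direction. We will find a number of directions proportional to $T$ along which the amplitude is nearly constant.

### 3.2. An Inequality for Approximate Phase Rotations

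**Lemma 3.** Let $X_1,\dots,X_K$ be real skew-symmetric $T\times T$ matrices, and let $\Phi_1,\dots,\Phi_K$ be real diagonal $N\times N$ matrices. Put

$$E_j=GX_j-i\Phi_jG,\qquad E_j'=E_jX_j-i\Phi_jE_j,\qquad v=\sum_j\langle n,X_js\rangle X_jy.$$

Then $|B_yX_jy|\le|E_jy|$, and every $L$-Lipschitz AM satisfies

$$\sqrt{T\eta\;\mathbb E\|v\|^2}\ \ge\ \sum_j\Big(\|X_js\|^2-L\,\mathbb E\|B_yX_jy\|^2-\mathbb E\big[\|\mathcal A(|Gy|)\|\,\|E_j'y\|\big]\Big). \tag{5}$$

*Proof.* The first claim holds because $\overline{\operatorname{sign}(Gy)}\odot i\Phi_jGy$ is purely imaginary.

Fix $j$ and omit it from the notation. The function $h(y)=\langle\mathcal F(y),Xy\rangle$ is locally Lipschitz, and its gradient grows at most linearly. The vector field $Xy$ is divergence-free, and $\langle n,Xy\rangle=\langle n,Xs\rangle$. Gaussian integration by parts therefore gives

$$\mathbb E\langle\nabla h(y),Xy\rangle=\sigma^{-1}\mathbb E\big[h(y)\langle n,Xs\rangle\big]. \tag{6}$$

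For almost every $y$, the function $h$ is differentiable at $y$ and $Gy$ has no zero entry. For such $y$, put $w(t)=e^{-it\Phi}Ge^{tX}y$ and $x(t)=|w(t)|$. Then $x$ is smooth near $0$, with $\dot x(0)=B_yXy$, and $\ddot w(0)=E'y$. In each entry,

$$x\ddot x+\dot x^2=|\dot w|^2+\operatorname{Re}(\bar w\ddot w),\qquad |\dot x|\le|\dot w|,$$

so $\ddot x\ge-|\ddot w|$. By (3), $h(e^{tX}y)=\langle\mathcal A(x(t)),\dot x(t)\rangle$. Hence

$$h(e^{tX}y)-h(y)=\langle\mathcal A(x(t))-\mathcal A(x(0)),\dot x(t)\rangle+\langle\mathcal A(x(0)),\dot x(t)-\dot x(0)\rangle .$$

Divide by $t$ and let $t\downarrow0$. Since $\mathcal A$ is nonnegative and $L$-Lipschitz,

$$\langle\nabla h(y),Xy\rangle\ge-L\|B_yXy\|^2-\|\mathcal A(|Gy|)\|\,\|E'y\|. \tag{7}$$

Skew-symmetry gives $\mathbb E\langle s,v\rangle=-\sigma\sum_j\|X_js\|^2$. Summing (6) over $j$, we obtain

$$\sigma^{-1}\mathbb E\langle\mathcal F(y)-s,v\rangle=\sum_j\Big(\|X_js\|^2+\mathbb E\langle\nabla h_j(y),X_jy\rangle\Big).$$

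Now (7) and the Cauchy–Schwarz inequality prove (5). ∎

With $\Gamma_{jk}=\langle X_js,X_ks\rangle$, the vanishing of odd Gaussian moments gives

$$\mathbb E\|v\|^2=\|\Gamma\|_F^2+\sigma^2\,\mathbb E\Big\|\sum_j\langle n,X_js\rangle X_jn\Big\|^2. \tag{8}$$

### 3.3. Slow Phase Rotations of the STFT

Let $\alpha=e^{-i\pi/4}/2$. For $1\le\tau<T/2$ and $|\xi|<T/2$, define

$$X_{\tau,\xi}=\alpha W_{\tau,\xi}+\bar\alpha W_{\tau,-\xi}-\bar\alpha W_{-\tau,-\xi}-\alpha W_{-\tau,\xi}. \tag{9}$$

These matrices are real and skew-symmetric. Write each as $\sum_\omega\alpha_\omega W_\omega$, so that $\alpha_{-\omega}=-\bar\alpha_\omega$ and $\sum_\omega|\alpha_\omega|\le2$. Their coefficient vectors are orthonormal, because $\alpha^2+\bar\alpha^2=0$.

We always choose $i\Phi=\sum_\omega\alpha_\omega\chi_\omega$. Then $\Phi$ is real, $\|X\|\le2$, $\|\Phi\|\le2$, and (2) gives

$$E=\sum_\omega\alpha_\omega\chi_\omega\,G_{(W_{-\omega}-I)g}. \tag{10}$$

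Thus $E$ is small when the shifts barely change the window.

**Assumption 4.** There are $\ell\in[1,T]$ and $\beta\ge1$ such that, for $|\tau|\le\ell$ and all $\xi$,

$$\|G_{(W_{\tau,\xi}-I)g}\|\le\beta\big(|\tau|/\ell+|\xi|\ell/T\big).$$

For the usual STFTs, $\beta$ depends only on the shape of the window. Take an even window length $\ell$, a hop $a$ dividing $\ell$, and $M\ge\ell$ channels, with $a$ and $M$ dividing $T$. Let the tight window be $g_t=\sqrt{a/(M\ell)}\,\varphi(t/\ell)$, where $\varphi$ is Lipschitz on $\mathbb R$ and vanishes outside $(-\frac12,\frac12)$.

For $h$ supported on $\ell$ consecutive samples, Parseval's identity gives $\|G_h\|^2=M\max_t\sum_k|h_{t-ka}|^2$. Also, $\|G_{W_\zeta h}\|=\|G_h\|$ by (2). Each unit delay therefore contributes at most $\operatorname{Lip}(\varphi)/\ell$, and the modulation contributes at most $2\pi|\xi|\ell/T$. Assumption 4 holds with $\beta=\max(\operatorname{Lip}(\varphi),2\pi)$.

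The signal enters our bound through two numbers:

$$\theta=\frac{\|s\|^2}{\|s\|^2+\sigma^2T},\qquad \kappa=\sum_{|\tau|\le\ell/4,\ |\xi|\le T/(4\ell)}\frac{|\langle W_{\tau,\xi}s,s\rangle|^2}{\|s\|^4}\ \ge1 .$$

The number $\kappa$ measures time-frequency concentration. A dependence on it is to be expected, since a mask can erase the noise in empty bins. For a white Gaussian signal $s$, each term with $(\tau,\xi)\neq0$ has mean at most $2/(T+2)$, so $\mathbb E\kappa\le3$.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Under Assumption 4, if $1\le L\le c\,\theta\ell^2/(\beta\kappa)^2$, then every $L$-Lipschitz AM satisfies

$$\eta\ \ge\ \frac{c\,\theta^2}{\beta^2\kappa L}.$$

*Proof.* If $\mathbb E\|\mathcal F(y)-s\|^2>\theta\|s\|^2$, then $\eta>\theta^2$ and we are done. Otherwise, since $\mathbb E\|y\|^2=\|s\|^2/\theta$, Eq. (4) gives $\mathbb E\|\mathcal A(|Gy|)\|^2\le2L\|s\|^2$.

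Put $d=\sqrt{\theta/L}/(100\beta)$. For $c$ small enough, the hypothesis implies $d\ell\ge3\kappa$. We apply Lemma 3 to the matrices (9) with $1\le\tau\le\tau_0=\lfloor d\ell\rfloor$ and $|\xi|\le dT/\ell$. Their number satisfies $d^2T/2\le K\le T/8$.

Expanding (9) and summing over $\pm\xi$ gives

$$\operatorname{tr}\Gamma=\sum_{\tau,\xi}\Big(\|s\|^2-\cos(2\pi\xi\tau/T)\,\langle W_{2\tau,0}s,s\rangle\Big).$$

We have $\sum_{\tau=1}^{\tau_0}\langle W_{2\tau,0}s,s\rangle^2\le\kappa\|s\|^4/2$ and $\tau_0\ge2\kappa$. Cauchy–Schwarz then gives $\frac12K\|s\|^2\le\operatorname{tr}\Gamma\le2K\|s\|^2$.

By (10), $\|E_j\|\le4\beta d=0.04\sqrt{\theta/L}$. Moreover $\|E_j'\|\le4\|E_j\|$. The right side of (5) is therefore at least

$$K\|s\|^2\big(\tfrac12-0.04^2-0.16\sqrt2\big)\ge\tfrac14K\|s\|^2.$$

It remains to bound (8). The matrix $\Gamma$ is a compression of the Gram matrix of the $2K$ vectors $W_\omega s$ that occur. Each row of that Gram matrix has squared norm at most $\kappa\|s\|^4$, so $\|\Gamma\|_F^2\le2K\kappa\|s\|^4$. By the formula for fourth Gaussian moments, the last expectation in (8) equals

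$$\sum_{j,k}\Big(\Gamma_{jk}\operatorname{tr}(X_j^\top X_k)+\langle X_j^2s,X_k^2s\rangle+\langle X_jX_ks,X_kX_js\rangle\Big).$$

Since $\operatorname{tr}(X_j^\top X_k)=T\delta_{jk}$ and $\|X_j\|\le2$, this is at most $(T+8K)\operatorname{tr}\Gamma\le4TK\|s\|^2$. Thus $\mathbb E\|v\|^2\le4K\kappa\|s\|^4/\theta$, and (5) yields

$$\eta\ge\frac{\theta K}{64\kappa T}\ge\frac{\theta d^2}{128\kappa}.\qquad∎$$

The constants in this proof are too crude to give a numerical bound for the 512-sample window of [1]. Theorem 5 describes the scaling, and the next section shows that Lemma 3 can give an exact constant.

## 4. Application to Pulse-Train Denoising

We now consider a periodic pulse train, the standard excitation model for voiced speech. We match the window to the period, so that the spectrogram has no empty regions.

### 4.1. Problem Setting

Let $P$ be odd and $T=P^2$. Let $s_t=P^{-1/2}$ if $P$ divides $t$, and $s_t=0$ otherwise, so that $\|s\|=1$. We use all $N=T^2$ bins and the periodized Gaussian window $g_t\propto\sum_{k\in\mathbb Z}e^{-\pi(t+kT)^2/P^2}$, scaled so that $G^{\mathsf H}G=I$. For $L\ge1$, define

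$$\eta_P(L)=\liminf_{\sigma\to0}\ \inf\{\eta:\ \operatorname{Lip}(\mathcal D_{\mathcal A})\le L\}.$$

Define $\eta_P^{\rm att}(L)$ in the same way using only attenuating AMs. The identity map shows that both are at most $1$. Our upper bounds use AMs that do not depend on $\sigma$, and they also hold with $\limsup$.

From now on, shifts and bins are labelled by $q=\zeta/P$ and $p=\lambda/P$. The bins are the points $p+j$ with

$$p\in\mathcal P=\{0,\tfrac1P,\dots,\tfrac{P-1}P\}^2,\qquad j\in\{0,\dots,P-1\}^2.$$

We write $\operatorname{av}$ for the average over $\mathcal P$. Let $\mathcal Q=P^{-1}\mathbb Z^2\cap(-\frac12,\frac12)^2$, and let $\mathcal Q_+$ be its part with $q_1>0$. The vectors $W_qs$, $q\in\mathcal Q$, form an orthonormal basis of $\mathbb C^T$. A vector $v=\sum_qv_qW_qs$ is real exactly when $v_{(q_1,-q_2)}=\bar v_q$ for all $q$.

### 4.2. Diagonalization of the Amplitude Jacobian

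Write $\hat p=p_1-ip_2$. Direct computation gives $\langle s,W_pg\rangle=bZ(p)$ with a constant $b>0$, where

$$Z(p)=2^{1/4}\sum_{k\in\mathbb Z}e^{-\pi(k-p_1)^2-2\pi ip_2(k-p_1/2)}=e^{-\pi|p|^2/2}\,\Theta(\hat p),$$

$$\Theta(w)=2^{1/4}e^{-\pi w^2/2}\sum_{k\in\mathbb Z}e^{-\pi k^2+2\pi kw}.$$

We use two classical facts about this theta function [15, Ch. 21]. Its zeros are simple and form the set $\frac{1+i}2+\mathbb Z+i\mathbb Z$, and it satisfies $\Theta(iw)=\Theta(w)$. In particular, $Z$ is invariant under quarter turns.

The series also gives $Z(p_1,-p_2)=\overline{Z(p)}$, $\int_{[0,1]^2}|Z|^2=1$, and

$$Z(p+j)=(-1)^{j_1j_2}e^{i\pi[p,j]}Z(p)\qquad(j\in\mathbb Z^2). \tag{11}$$

With $p_*=(\frac12,\frac12)$, it follows that

$$|Z(p)|\ge c\operatorname{dist}(p,\,p_*+\mathbb Z^2). \tag{12}$$

Put $\nu=\operatorname{av}|Z|^2$. Then $b^2N\nu=1$, and $\nu\to1$ as $P\to\infty$. Since $P$ is odd, $x_0=|Gs|$ has no zero entry. We write $B=B_s$ and define

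$$\Psi_q(p)=\overline{\operatorname{sign}Z(p)}\;e^{i\pi[p,q]}Z(p-q),\qquad \gamma_P(q)=\nu^{-1}\operatorname{av}(\Psi_q\Psi_{-q}).$$

Then $Bv=b\operatorname{Re}\sum_qv_q\Psi_q$, and (11) gives

$$\Psi_q(p+j)=e^{2\pi i[j,q]}\Psi_q(p). \tag{13}$$

For any functions $\Psi'_q$ that obey (13), the identity $2(\operatorname{Re}f)^2=|f|^2+\operatorname{Re}(f^2)$ and summation over $j$ yield

$$\Big\|b\operatorname{Re}\sum_qv_q\Psi'_q\Big\|^2=\frac1{2\nu}\sum_q\Big(|v_q|^2\operatorname{av}|\Psi_q'|^2+\operatorname{Re}\big(v_qv_{-q}\operatorname{av}(\Psi'_q\Psi'_{-q})\big)\Big). \tag{14}$$

In particular,

$$\|Bv\|^2=\frac12\sum_q\Big(|v_q|^2+\operatorname{Re}\big(\gamma_P(q)v_qv_{-q}\big)\Big). \tag{15}$$

**Lemma 6.** The functions $\gamma_P$ converge uniformly on $[-\frac12,\frac12]^2$ to a continuous function $\gamma$. For all large $P$, the following hold on this square, with absolute implied constants.

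1. $\gamma_P$ is even, and $\gamma_P(q_1,-q_2)=\overline{\gamma_P(q)}$.
2. $\gamma_P(q)=e^{-\pi|q|^2}(1+O(|q|^4))$, and its mean on the circle $|q|=t$ is $e^{-\pi t^2}$.
3. $|\gamma_P(q)|\le1-c|q|^2$.
4. The vectors $X_qs$, $q\in\mathcal Q_+$, are orthonormal, and $\|BX_qs\|^2=\frac12(1-\operatorname{Re}\gamma_P(q))$.
5. The entries of $E_qs$ and $BX_qs$ are $O(b|q|)$, and those of $E_q's$ are $O(b|q|^2)$.

*Proof.* The averages defining $\gamma_P$ are Riemann sums of bounded functions that are continuous in $p$ except at $p_*$. They are uniformly Lipschitz in $q$, so they converge uniformly.

By (13), $\Psi_q\Psi_{-q}$ is $\mathbb Z^2$-periodic. The symmetries of $Z$ therefore give Item 1 and the invariance of $\gamma_P$ under quarter turns. Moreover,

$$\Psi_q(p)\Psi_{-q}(p)=e^{-\pi|q|^2}\,|Z(p)|^2\,\frac{\Theta(\hat p-\hat q)\,\Theta(\hat p+\hat q)}{\Theta(\hat p)^2}. \tag{16}$$

Hence $e^{\pi|q|^2}\gamma_P(q)$ is an entire function of $\hat q$, bounded on compact sets uniformly in $P$. It equals $1$ at $0$. By quarter-turn invariance, its Taylor series contains only powers of $\hat q^4$. This proves Item 2.

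Cauchy–Schwarz gives $|\gamma(q)|\le1$. Equality forces (16) to have constant argument in $p$. The meromorphic quotient in (16) is then constant, by the open mapping theorem, and comparison of zeros gives $q\in\mathbb Z^2$. Thus $|\gamma|<1$ on the square except at $0$. Item 3 follows from uniform convergence away from $0$ and from Item 2 near $0$.

Item 4 follows from (15), because $X_qs$ has the coefficients $\alpha_\omega$ of Section 3.3.

For Item 5, put $f_p(\omega)=e^{-i\pi[p,\omega]}Z(p-\omega)$. By (11), $f_{p+j}$ is a unimodular constant times $f_p$. So $f_p$ and its first two derivatives are bounded on $|\omega|\le2$, uniformly in $p$. Since $(GW_\omega s)_p=b\,e^{2\pi i[p,\omega]}f_p(\omega)$,

$$|(E_qs)_p|\le b\sum_\omega|\alpha_\omega|\,|f_p(\omega)-f_p(0)|,$$

$$|(E'_qs)_p|\le b\sum_{\omega,\omega'}|\alpha_\omega\alpha_{\omega'}|\,\big|e^{i\pi[\omega',\omega]}f_p(\omega+\omega')-f_p(\omega)-f_p(\omega')+f_p(0)\big|.$$

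Here $|\omega|=|\omega'|=|q|$. Taylor's theorem and the bound $|BX_qs|\le|E_qs|$ finish the proof. ∎

### 4.3. The Optimum over All LipsAMs

**Theorem 7.** For every sufficiently large $L$ and every odd $P\ge P_0(L)$,

$$\eta_P(L)=\frac{1+O(L^{-1/2})}{3L}.$$

The upper bound is attained by $\mathcal A(x)=(\min(\mathcal S(x),2x))_+$ with an affine map $\mathcal S$.

*Proof. Lower bound.* Fix $P$ and choose $\sigma\to0$ and AMs along which $\eta\to\eta_P(L)$. Apply Lemma 3 to $\sqrt{\rho_q}X_q$ and $\sqrt{\rho_q}\Phi_q$, for $q\in\mathcal Q_+$ and weights $\rho_q\ge0$.

By (4), $\mathbb E\|\mathcal A(|Gy|)\|^2\le L+o(1)$. By (8), $\mathbb E\|v\|^2\to\sum_q\rho_q^2$. Dominated convergence and Lemma 6 give

$$\Big(T\eta_P(L)\sum_q\rho_q^2\Big)^{1/2}\ge\sum_q\rho_q\Big(1-\frac\pi2L|q|^2-CL|q|^4-C\sqrt L\,|q|^2\Big).$$

For $|q|^2\le1/L$, the bracket is at least $1-\frac\pi2L'|q|^2$, where $L'=L+C\sqrt L$. Choose $\rho_q=(1-\frac\pi2L'|q|^2)_+$. Then

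$$\eta_P(L)\ge\frac1T\sum_{q\in\mathcal Q_+}\rho_q^2\ \xrightarrow[P\to\infty]{}\ \frac12\int_{\mathbb R^2}\Big(1-\frac\pi2L'|q|^2\Big)_+^2dq=\frac1{3L'}.$$

*Upper bound.* Put $\tilde L=\sqrt{L^2-4}$ and $f(\mu)=-\min(\tilde L,(1-\mu)/\mu)$ on $[0,1]$, with $f(0)=-\tilde L$. Set

$$\mathcal S(x)=x_0+f(BB^\top)(x-x_0).$$

Then $\operatorname{Lip}(\mathcal A)\le(\tilde L^2+4)^{1/2}=L$ and $\mathcal A(x)\le2x$, so (1) holds.

Near $x_0$ we have $\mathcal A=\mathcal S$. By (3), $\mathcal F(y)=y+B_y^\top(\mathcal A(|Gy|)-|Gy|)$. Hence $\mathcal F(s)=s$, and the Jacobian of $\mathcal F$ at $s$ is $I+B^\top(f(BB^\top)-I)B$. Its eigenvalues are $(1-(\tilde L+1)\mu)_+$, where $\mu$ runs over the eigenvalues of $B^\top B$. Since $\tilde L+1\ge L$ for $L\ge3$,

$$\lim_{\sigma\to0}\eta\le\frac1T\sum_\mu(1-L\mu)_+^2.$$

By (15), $B^\top B$ is block diagonal over the sets $\{(\pm q_1,\pm q_2)\}$. When $q_1q_2\ne0$, the real signals in a block are parametrized by $(v_q,v_{-q})\in\mathbb C^2$. The eigenvalues of that block are $\frac12(1\pm|\gamma_P(q)|)$, each twice. The larger ones contribute nothing, and the remaining blocks have total dimension $2P-1$. As $P\to\infty$, the last bound therefore tends to

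$$\frac12\int_{[-1/2,1/2]^2}\Big(1-\frac L2\big(1-|\gamma(q)|\big)\Big)_+^2dq.$$

By Lemma 6, the integrand vanishes unless $|q|^2\le C/L$. In that region, $1-|\gamma(q)|\ge\pi|q|^2(1-C/L)$. The displayed expression is thus at most $(1+C/L)/(3L)$. ∎

### 4.4. The Optimum over Attenuating LipsAMs

The construction above corrects each amplitude in both directions. An attenuating AM can only subtract, and subtraction biases the output. It can avoid most of this bias by acting near the zeros of the spectrogram, but it then needs a larger Lipschitz constant.

To quantify this, fix $P$ and $L$, and write $\eta_*=\eta_P^{\rm att}(L)$. Choose $\sigma\to0$ and attenuating $L$-Lipschitz AMs along which $\eta\to\eta_*$. Define

$$r(n)=\sigma^{-1}\big(|Gy|-\mathcal A(|Gy|)\big)\ge0.$$

**Lemma 8.** Along this sequence,

$$\mathbb E\|n-B^\top r\|^2=T\eta_*+o(1),\qquad \mathbb E\langle r,x_0\rangle\le\sqrt{T\eta_*}+o(1). \tag{17}$$

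Let $\Pi$ be an orthogonal projection on $\mathbb R^T$, and let $\psi\in\mathbb R^N$ be a fixed odd Lipschitz function of $\Pi n$. Then

$$\mathbb E\langle r,\psi\rangle\le(L+1)\,\mathbb E\big[\|B\Pi n\|\,\|\psi\|\big]+o(1). \tag{18}$$

*Proof.* By (3), $e=(\mathcal F(y)-s)/\sigma$ equals $n-B_y^\top r$. Therefore

$$\mathbb E\langle r,|Gy|\rangle=\mathbb E\langle n-e,y\rangle\le\sqrt{T\eta_*}+o(1).$$

The integrand on the left is nonnegative, and $|Gy|\ge x_0/2>0$ when $\|n\|\le1$ and $\sigma$ is small. Thus $\min_{\|n\|\le1}\|r(n)\|$ stays bounded. Since $r$ is $(L+1)$-Lipschitz, $\|r(n)\|/(1+\|n\|)$ is bounded uniformly along the sequence. Dominated convergence allows us to replace $B_y$ by $B$ and $|Gy|$ by $x_0$, which proves (17).

The reflection $n'=n-2\Pi n$ preserves the law of $n$ and changes the sign of $\psi$. Hence $\mathbb E\langle r,\psi\rangle=\frac12\mathbb E\langle r(n)-r(n'),\psi\rangle$. Also,

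$$\|r(n)-r(n')\|\le\frac{L+1}\sigma\,\big\|\,|G(s+\sigma n)|-|G(s+\sigma n')|\,\big\|.$$

The right side is at most $2(L+1)\|n\|$ and tends to $2(L+1)\|B\Pi n\|$. This proves (18). ∎

We first obtain numerical bounds for small $L$.

**Proposition 9.** For every $L\ge1$,

$$\liminf_{P\to\infty}\eta^{\rm att}_P(L)\ge\frac12\int_{e^{-\pi/4}}^1\Big(1-\frac{L+1}2(1-t)\Big)_+^2\frac{dt}t .$$

*Proof.* For $v=X_qs$, apply (18) with $\Pi=vv^\top$ and $\psi=\langle n,v\rangle Bv$. This gives

$$\mathbb E\big[\langle n-B^\top r,v\rangle\langle n,v\rangle\big]\ge1-(L+1)\|Bv\|^2-o(1).$$

Cauchy–Schwarz, Bessel's inequality and (17) imply

$$T\eta_*\ge\sum_{q\in\mathcal Q_+}\Big(1-\frac{L+1}2\big(1-\operatorname{Re}\gamma_P(q)\big)\Big)_+^2.$$

Divide by $T$ and let $P\to\infty$. By evenness, the right side becomes half the integral over the square. Restrict to $|q|\le\frac12$, apply Jensen's inequality on each circle using Item 2 of Lemma 6, and substitute $t=e^{-\pi|q|^2}$. ∎

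For $L=1$, the bound is $\frac14(1-e^{-\pi/2})>0.198$. Every nonexpansive AM is attenuating by (1), so it gains less than **7.1 dB** in this setting. For $L=2$, the bound exceeds $0.135$. Hence LipsAM-SE and LipsAM-RE with 1-Lipschitz networks gain less than **8.7 dB**. In contrast, the nonexpansive map of Example 1 gains $10\log_{10}T$ dB.

**Theorem 10.** For every sufficiently large $L$ and every odd $P\ge P_0(L)$,

$$cL^{-2/3}\le\eta_P^{\rm att}(L)\le CL^{-2/3}.$$

The upper bound is attained by a LipsAM-RE with an affine map $\mathcal R$. The same AM is a LipsAM-SE with $\mathcal S=\mathrm{Id}-\mathcal R$.

*Proof. Lower bound.* Let $0<d<\frac12$. Let $\Pi$ project onto the span of the $X_qs$ with $q\in\mathcal Q_+$ and $|q|\le d$. For large $P$, its rank $K$ is at least $d^2T$.

Put $m=B\Pi n$. By Item 5 of Lemma 6, each entry of $m$ is a centered Gaussian of variance at most $Cb^2d^2K$. In particular, $\mathbb E\|m\|^2\le Cd^2K$. Define

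$$\psi=\operatorname{sign}(m)\odot\big(|m|-\sqrt K\,x_0\big)_+ .$$

A centered Gaussian $u$ of variance at most $V$ satisfies $\mathbb E(|u|-t)_+^2\le Ve^{-t^2/(2V)}$ for $t\ge0$. Since $x_0=b|Z|$, Eq. (12) gives, for large $P$,

$$\mathbb E\|\psi\|^2\le Cd^2K\operatorname{av}\big(e^{-c|Z|^2/d^2}\big)\le Cd^4K.$$

Now decompose

$$K=\mathbb E\langle n,\Pi n\rangle=\mathbb E\langle n-B^\top r,\Pi n\rangle+\mathbb E\langle r,m-\psi\rangle+\mathbb E\langle r,\psi\rangle .$$

By (17), each of the first two terms is at most $\sqrt{KT\eta_*}+o(1)$. For the second, we use $r\ge0$ and $m-\psi\le\sqrt Kx_0$. By (18), the third term is at most $C(L+1)d^3K+o(1)$.

Choose $d=c(L+1)^{-1/3}$ so that $C(L+1)d^3\le\frac12$. Then $\eta_*\ge K/(16T)\ge d^2/16$, as required.

*Upper bound.* We first approximate $B$ near the zeros of $Z$. For $0<t\le\frac14$, let

$$U_t=\{p\in\mathcal P:\ t/2<|p-p_*|\le t\}.$$

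This set is invariant under quarter turns about $p_*$. For large $P$, we have $ct^2\le\operatorname{av}(1_{U_t})\le Ct^2$. Let $B^{(t)}$ be $B$ with the rows outside $U_t+\mathbb Z^2$ set to zero.

Because the zero at $p_*$ is simple, $\operatorname{sign}Z(p)=u(p)+O(t)$ on $U_t$, where $u(p)=\operatorname{sign}\big(\Theta'(\hat p_*)(\hat p-\hat p_*)\big)$. On $\mathcal P$, define

$$\Psi^{(t)}_q(p)=1_{U_t}(p)\,\overline{u(p)}\,e^{i\pi[p_*,q]}Z(p_*-q).$$

Extend this function by (13), and put $O_tv=b\operatorname{Re}\sum_qv_q\Psi_q^{(t)}$. Quarter-turn symmetry gives $\operatorname{av}(1_{U_t}\bar u^2)=0$. Thus (14) and (12) imply

$$\|O_tv\|^2=\frac{\operatorname{av}(1_{U_t})}{2\nu}\sum_q|Z(p_*-q)|^2|v_q|^2\ge ct^2\sum_q|q|^2|v_q|^2. \tag{19}$$

On $U_t$ we have $|\Psi_q-\Psi_q^{(t)}|\le Ct$, so (14) also gives

$$\|B^{(t)}-O_t\|\le Ct^2. \tag{20}$$

Every $w$ in the range of $O_t$ is odd under the reflection of each set $U_t+j$ through $p_*+j$. Hence $|w|$ is even, and so is orthogonal to that range. Since $2w_+=w+|w|$,

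$$O_t^\top(2w_+)=O_t^\top w. \tag{21}$$

Thus a nonnegative correction can do the work of a signed one.

Next, fix $0<d\le\frac14$. For each integer $k\ge0$ with $2^kd<1$, put $t_k=2^{-k}d$. Let $V_k$ be the space of real signals whose coefficients are supported in $2^kd<|q|\le2^{k+1}d$, and let $\Pi_k$ project onto it. For large $P$, $\dim V_k\le C4^kd^2T$.

By (15) and (19), $V_k$ is invariant under $B^\top B$ and $O_{t_k}^\top O_{t_k}$. On $V_k$, their eigenvalues are at least $c4^kd^2$ and $cd^4$, respectively. The first bound uses Item 3 of Lemma 6. We may therefore define

$$H_k=\big(B^\top B|_{V_k}\big)^{-1}\Pi_kB^\top,\qquad M_k=O_{t_k}\big(O_{t_k}^\top O_{t_k}|_{V_k}\big)^{-1}\Pi_k .$$

These matrices satisfy

$$H_kB=O_{t_k}^\top M_k=\Pi_k,\qquad\|H_k\|\le C2^{-k}d^{-1},\qquad\|M_k\|\le Cd^{-2}.$$

Take the LipsAM-RE with

$$\mathcal R(x)=2\sum_kM_kH_k(x-x_0).$$

Its Lipschitz constant is at most $1+Cd^{-3}$. The sets $U_{t_k}$ are disjoint, so the vectors $M_kn$ have disjoint supports. By (3) and dominated convergence, as $\sigma\to0$, the vector $(\mathcal F(y)-s)/\sigma$ tends in mean square to $n-2\sum_kB^\top(M_kn)_+$. By (21), this limit equals

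$$\Big(I-\sum_k\Pi_k\Big)n-2\sum_k\big(B^{(t_k)}-O_{t_k}\big)^\top(M_kn)_+ .$$

The first term is the projection of $n$ onto at most $Cd^2T$ dimensions. By (20), the $k$th summand has root-mean-square norm at most

$$Ct_k^2\|M_k\|_F\le Ct_k^2\,d^{-2}\sqrt{\dim V_k}\le C2^{-k}d\sqrt T.$$

Summing over $k$ gives $\lim_{\sigma\to0}\eta\le Cd^2$. Choosing $d$ to be a sufficiently large constant times $L^{-1/3}$ makes the AM $L$-Lipschitz and completes the proof. ∎

## 5. Conclusion

We showed that the Lipschitz constant of an AM limits how much noise it can remove from a signal that fills the time-frequency plane. For the pulse train in weak noise, reaching a small residual ratio $\varepsilon$ with LipsAM-SE or LipsAM-RE takes a Lipschitz constant of order $\varepsilon^{-3/2}$. Doubling the clipping level lowers this to $(1+o(1))/(3\varepsilon)$, and no AM does better.

The sharp rates are proved only for this signal and STFT, with the noise level tending to zero first. All our bounds concern one application of the denoiser, and they do not bound the error of a PnP iteration. Sharp rates at finite SNR and at fixed redundancy remain open.
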